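# Distributed Nash equilibrium seeking by gossip: The steady-state bias of constant step sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how far the constant step size error bound for the gossip algorithm of Salehisadaghiani and Pavel can be improved. The pseudo-gradient is $\mu$-strongly monotone, $\rho$-Lipschitz and bounded in norm by $C$. Each player's step size times its update probability equals a common value $\tau$. We prove that the limiting root-mean-square distance from the Nash equilibrium (NE) is at most $42\,\tau\rho HC/\mu$, where $H$ is the largest commute time of the network. The main result is a matching example. It applies to every connected network with at least five players, for $K_G\mu/\rho^2\le\tau\le 1/(K_G\rho)$, where $K_G$ depends only on the network. It attains the bound up to an absolute constant, with exact gradients, and its error is a bias that survives time averaging.

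**Keywords:** Distributed algorithms; Noncooperative games; Gossip; Lower bounds

## 1. Introduction

Players who seek a NE over a network often cannot observe one another's actions. In the algorithm of Salehisadaghiani and Pavel (2016a), they take gradient steps against estimates that are refreshed by pairwise gossip. A player's own action is left out of the averaging, so every estimate lags behind the action it tracks. For constant step sizes, that paper bounds the limiting mean-square distance from the NE and attributes the error to oscillation around the NE.

It is not evident that such an error has to exist. The gradients contain no noise, and the NE with correct estimates is a fixed point of every iteration. Our goal is to find the true worst-case error.

*Literature review.* Consider a common step size $\alpha$ and a common update probability. After rescaling the costs (see Section 6), Theorem 4 of Salehisadaghiani and Pavel (2016a) gives a mean-square bound of order

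$$\alpha C^2/\mu+(\alpha\rho C/\mu)^2, \tag{1}$$

with network-dependent constants. Related upper bounds appear in Nedić (2011) for optimization and in Koshal, Nedić, and Shanbhag (2016) for aggregative games. For synchronous algorithms, sufficiently small constant steps give exact linear convergence (Bianchi & Grammatico, 2021; Tatarenko, Shi, & Nedić, 2021; Tatarenko & Nedić, 2025). These results do not quantify the error at larger steps.

A destabilizing effect of delays in min-max problems is observed in Adibi, Mitra, and Hassani (2023). Constant step size bias is analyzed for stochastic gradient descent in Dieuleveut, Durmus, and Bach (2020), and a steady-state lower bound for gradient tracking is given in Alghunaim, Cai, and Sayed (2026). In the last two works the error is sustained by gradient noise. We know of no earlier lower bound that matches either term of (1) for the gossip algorithm.

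*Contributions.* We consider step sizes $\alpha_i=\tau/p_i$, where $p_i$ is the update probability of player $i$. We first show that the first term of (1) can be deleted, and that the error is zero for $\tau\le\mu/(864\rho^2H^2)$. Our main result is that the second term cannot be improved. On every network with $N\ge5$ players, and for $K_G\mu/\rho^2\le\tau\le1/(K_G\rho)$, the worst-case root-mean-square error is $\tau\rho HC/\mu$ up to absolute constants.

Two consequences follow. On such networks, no error bound that vanishes with the step size can be independent of $\rho$, although one exists under full information. On large complete graphs, the constant in the published bound is too small by a factor of order $N$.

In the example, outdated estimates sustain a small rotation. The rotation modulates the coupling between two players, and this converts it into a steady drift away from the NE. The mechanism is borrowed from swimming by cyclic changes of shape (Purcell, 1977). The analysis uses perturbed test functions (Kushner, 1984), a logarithmic Lyapunov function (Khasminskii, 2012), and the relation between commute time and effective resistance (Chandra et al., 1996).

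Sections 2 and 3 give the problem and the algorithm. Sections 4 and 5 contain the upper and lower bounds. Section 6 compares them with existing bounds, and Section 7 concludes.

### 1.1. Notation

The vectors $e_i$ are the coordinate unit vectors, $\mathbf 1$ is the all-ones vector, $\|\cdot\|$ is the Euclidean norm, $\circ$ is the entrywise product, and $t_+=\max\{t,0\}$. We write $\mathbb E_k$ for expectation given the history before iteration $k$. The index $k$ is usually omitted, with $Y^+=Y(k+1)$ and $\Delta Y=Y^+-Y$.

## 2. Problem statement

Player $i\in\{1,\dots,N\}$ chooses $x_i\in\Omega_i\subset\mathbb R$ to minimize $J_i(x_i,x_{-i})$. Let $\Omega=\prod_i\Omega_i$, and let $F=(\nabla_{x_i}J_i)_{i=1}^N$ be the pseudo-gradient.

**Assumption 1.** The communication graph is undirected and connected.

**Assumption 2.** Each $\Omega_i$ is non-empty, compact and convex. Each $J_i$ is continuous in $x$, and is convex and continuously differentiable in $x_i$.

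**Assumption 3.** There are constants $0<\mu\le\rho$ and $C>0$ such that for all $x,y\in\Omega$,

$$(F(x)-F(y))^T(x-y)\ge\mu\|x-y\|^2,\quad \|F(x)-F(y)\|\le\rho\|x-y\|,\quad \|F(x)\|\le C.$$

Denote this class of games by $\mathcal G(\mu,\rho,C)$. Each has a unique NE $x^*$, characterized by $F(x^*)^T(x-x^*)\ge0$ for all $x\in\Omega$ (Facchinei & Pang, 2003). Hence

$$\mu\|x-x^*\|^2\le F(x)^T(x-x^*),\qquad \|x-x^*\|\le C/\mu\qquad\forall x\in\Omega. \tag{2}$$

## 3. Asynchronous gossip-based algorithm

We recall the algorithm of Salehisadaghiani and Pavel (2016a).

1. ***Initialization Step.*** Player $i$ holds a temporary estimate $\tilde x^i\in\Omega$, whose own entry is its action, $\tilde x^i_i=x_i$.
2. ***Gossiping Step.*** An edge $\{i_k,j_k\}$ is drawn, independently of the past, from a fixed distribution that is positive on every edge. Its endpoints are *active*. An active player $i$ with partner $j$ sets $\hat x^i_i=x_i$ and $\hat x^i_{-i}=(\tilde x^i_{-i}+\tilde x^j_{-i})/2$. For the other players, $\hat x^i=\tilde x^i$.
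3. ***Local Step.*** An active player sets $x_i^+=T_{\Omega_i}[x_i-\alpha_iF_i(\hat x^i)]$, where $T_{\Omega_i}$ is the projection. The others keep their actions. Then $(\tilde x^i)^+=\hat x^i+\Delta x_i\,e_i$.

By the *network* we mean the graph together with the edge distribution. Let $p_i$ be the probability that $i$ is active. Let $\chi_i=1/p_i$ if $i$ is active and $\chi_i=0$ otherwise, so that $\mathbb E_k\chi_i=1$.

**Assumption 4.** The step sizes satisfy $p_i\alpha_i=\tau>0$ for all $i$.

The worst-case error is

$$\mathcal E=\sup\ \limsup_{k\to\infty}\big(\mathbb E\|x(k)-x^*\|^2\big)^{1/2},$$

where the supremum is over $\mathcal G(\mu,\rho,C)$ and over initializations.

Let $W=I-\frac12(e_{i_k}-e_{j_k})(e_{i_k}-e_{j_k})^T$. This is an orthogonal projection, and $\Lambda=I-\mathbb EW$ is a weighted Laplacian of the graph. Define the error vectors $d_j,\hat d_j\in\mathbb R^N$ by $d_{ij}=\tilde x^i_j-x_j$ and $\hat d_{ij}=\hat x^i_j-x_j$. Then $d_{jj}=0$ and

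$$\hat d_j=(I-e_je_j^T)Wd_j,\qquad d_j^+=\hat d_j-\Delta x_j(\mathbf 1-e_j). \tag{3}$$

Let $h_{ij}$ be the expected time for the Markov chain with transition matrix $\mathbb EW$ to reach $j$ from $i$. Put

$$H=\max_{i,j}(h_{ij}+h_{ji}),\qquad R=H/N.$$

The following facts are standard.

**Lemma 1.** *Let $h_j=(h_{ij})_{i=1}^N$. Then $\Lambda h_j=\mathbf 1-Ne_j$. For $i\ne j$ and $f\in\mathbb R^N$,*

$$(f_i-f_j)^2\le R\,f^T\Lambda f,\qquad R\ge2/p_i,\qquad h_{ij}\ge2/p_i .$$

**Proof.** Conditioning on the first step gives $(\Lambda h_j)_i=1$ for $i\neq j$, and $\mathbf 1^T\Lambda=0$ gives entry $j$. Thus $g=(h_j-h_i)/N$ satisfies $\Lambda g=e_i-e_j$ and $g^T\Lambda g=(h_{ij}+h_{ji})/N\le R$. Cauchy–Schwarz gives the first inequality, and $f=e_i$ gives the second. The third holds because the chain leaves $i$ with probability $p_i/2$. ■

## 4. Upper bound for constant step sizes

**Theorem 1.** *Let Assumptions 1–4 hold.*

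*(i) For every $\tau>0$, $\ \mathcal E\le\dfrac C\mu\min\{1,\,42\,\tau\rho H\}$.*

*(ii) If $\tau\le\mu/(864\rho^2H^2)$, then $\mathbb E\|x(k)-x^*\|^2=O\big((1-\tau\mu/2)^k\big)$, so $\mathcal E=0$.*

**Proof.** See Appendix A.

Part (ii) is the gossip counterpart of the synchronous results cited in Section 1. It shows that, on a fixed network, a positive lower bound requires $\tau$ to be at least of order $\mu/\rho^2$.

## 5. Lower bound for constant step sizes

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let Assumptions 1 and 4 hold, with $N\ge5$. There is $K_G\ge2$, depending only on the network, such that whenever*

$$K_G\,\mu/\rho^2\le\tau\le1/(K_G\,\rho), \tag{4}$$

*some game in $\mathcal G(\mu,\rho,C)$ and some initialization with correct estimates satisfy*

$$\liminf_{n\to\infty}\Big\|\frac1n\sum_{k<n}\mathbb E\,x(k)-x^*\Big\|\ge c\,\frac{\tau\rho HC}{\mu}.$$

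*In particular, $c\,\tau\rho HC/\mu\le\mathcal E\le42\,\tau\rho HC/\mu$ under (4).*

We work with a normalized game, with $\tau=\varepsilon$, and rescale at the end. In this section and Appendix B, the network is fixed and $\varepsilon+\mu/\varepsilon\to0$. The terms $O(\cdot)$ and $o(\cdot)$ may depend on the network. The letters $K$ and $c$ denote positive *absolute* constants, which may change from line to line. Set

$$\lambda=\max\{\mu,\varepsilon^2\}=o(\varepsilon).$$

### 5.1. The game

Fix a positive $C^3$ function $\sigma$ that equals $1/(2-t_+^4)$ for $t\le1.1$ and is constant for large $t$. For $\xi\in\mathbb R^3$, let

$$G_0(\xi)=(\xi_2,-\xi_1,0)^T+\nabla\big(\tfrac12\sigma(\xi_2)\xi_3^2\big),\qquad \mathbb D=\{\xi:\|\xi\|\le1,\ \xi_3=0\}.$$

**Lemma 2.** *There is a bounded monotone $C^2$ map $G:\mathbb R^3\to\mathbb R^3$, with bounded first and second derivatives, such that:*

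*(i) $G=G_0$ and $\xi^TG(\xi)\ge\xi_3^2/2$ on the closed unit ball;*

*(ii) $\xi^TG(\xi)>0$ outside $\mathbb D$;*

*(iii) $G_3(\xi)$ is $\xi_3$ times a positive continuous function.*

**Proof.** Since $1/\sigma$ is concave for $t\le1.1$, the function $\sigma(\xi_2)\xi_3^2$ is convex for $\xi_2\le 1.1$. So $G_0$ is monotone on $\|\xi\|\le1.1$.

Take a smooth cutoff $b$ with values in $[0,1]$, equal to 1 for $\|\xi\|\le1.05$ and to 0 for $\|\xi\|\ge1.1$. Let $\Theta'(t)=1-\exp(-(t-1)_+^4)$, and set $G=bG_0+K\nabla[\Theta(\|\xi\|)]$. The Hessian of $\Theta(\|\xi\|)$ vanishes on the unit ball and is positive definite outside it. For large $K$ it dominates on the compact shell $1.05\le\|\xi\|\le1.1$.

The symmetric part of the Jacobian $G'$ is then positive semidefinite everywhere, and positive definite outside the unit ball. Since $G(0)=0$, integration along rays gives (ii) outside the ball. The remaining claims follow from the formula for $G$. ■

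Label the players so that $h_{12}+h_{21}=H$. Players $i>5$ have $\Omega_i=\{0\}$ and only relay estimates, so we regard $x$ as a vector in $\mathbb R^5$. Define the orthonormal vectors

$$P_1=(\tfrac12,\tfrac12,-\tfrac1{\sqrt2},0,0)^T,\qquad P_2=e_4,$$

$$P_3=(\tfrac1{\sqrt2},-\tfrac1{\sqrt2},0,0,0)^T,\qquad Z=(\tfrac12,\tfrac12,\tfrac1{\sqrt2},0,0)^T.$$

Let $P=[P_1\ P_2\ P_3]$, $\xi=P^Tx$ and $z=Z^Tx$. With $\Pi$ the projection onto the unit ball of $\mathbb R^3$, set

$$F(x)=P\big(G(\xi)+\lambda\Pi(\xi)\big)+\lambda(x_4-x_5)e_4+\lambda(x_5-\varphi(x))e_5+\mu x, \tag{5}$$

$$\varphi(x)=\tfrac12\big(\|\Pi(\xi)\|+\min\{1,\mu|z|\}\big)\in[0,1].$$

The rotation takes place in $(\xi_1,\xi_2)$, and the bias appears in $z$. Player 5 records the motion of the others and feeds it back weakly. This prevents a rare gossip sequence from stopping the rotation for good.

Let $K_1=2+\sup\|G\|$. The action sets are

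$$\Omega_1=\Omega_2=\Omega_3=\Big[-\frac{K_1}\mu,\frac{K_1}\mu\Big],\quad \Omega_4=\Big[-\frac{K_1}{\lambda+\mu},\frac{K_1}{\lambda+\mu}\Big],\quad \Omega_5=[0,1].$$

The costs are $J_i(x)=\int_0^{x_i}F_i(t,x_{-i})\,dt$.

On $\Omega$, both $\|F\|$ and the Lipschitz constant of $F$ are at most an absolute constant $K_0$. Write $\delta$ for differences between two points. Monotonicity of $G$ and firm nonexpansiveness of $\Pi$ give

$$\delta F^T\delta x\ge\mu\|\delta x\|^2+\lambda\Big[\|\delta\Pi\|^2+(\delta x_4)^2-\delta x_4\,\delta x_5+(\delta x_5)^2-\tfrac12|\delta x_5|\big(\|\delta\Pi\|+\mu|\delta z|\big)\Big].$$

Completing squares shows that the bracket is at least $-\mu^2(\delta z)^2/4$. So the game belongs to $\mathcal G(\mu/2,K_0,K_0)$. Since $F(0)=0$, its NE is $x^*=0$.

For small $\varepsilon$, each unprojected update is a convex combination of $x_i$ and a point of $\Omega_i$. The projections are therefore inactive. We start from $\tilde x^i(0)=e_5$ for all $i$. Since $\varphi\ge0$,

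$$x_5^+\ge(1-O(\varepsilon\lambda))\,x_5>0. \tag{6}$$

It is convenient to use the coordinates $y=(x_1,\dots,x_4,\lambda x_5)$ and $\Phi(y)=(F_1,\dots,F_4,\lambda F_5)$. From now on $d_5$ and $\hat d_5$ are also multiplied by $\lambda$, so (3) holds with $\Delta y_j$. With $\hat d^i=(\hat d_{ij})_{j\le5}$,

$$\Delta y_i=-\varepsilon\chi_i\Phi_i(y+\hat d^i). \tag{7}$$

The map $\Phi$ is the sum of an $O(\lambda)$-Lipschitz map and $PG(\xi)-y_5e_4$. The latter has Jacobian

$$M=PG'(\xi)P^T-e_4e_5^T.$$

Define

$$\zeta=(a_1,a_2,w)=(\xi_1+y_5,\xi_2,\xi_3),\qquad a=(a_1,a_2),\qquad s=(\mu z,(\lambda+\mu)y_5),$$

and let $A_0=\min\{1,\|\zeta\|+\|s\|\}$ and $\tilde G(\zeta)=G(\zeta)+\mu\zeta+\lambda a_2e_2$. Then

$$\Phi=P\tilde G(\zeta)+s_1Z+s_2(e_5-P_1)+O(\lambda A_0),\qquad \|\Phi\|\le KA_0. \tag{8}$$

Indeed, for $\|\zeta\|\le1/2$ we have $G(\xi)-y_5e_2=G(\zeta)$. The remainder in (8) is then exactly $\lambda P\zeta-\lambda^2\varphi e_5$, which is $O(\lambda A_0)$ because $\lambda y_5\le s_2$. For $\|\zeta\|>1/2$, the remainder is $O(\lambda)$ and $A_0\ge1/2$. Note that the linear map $y\mapsto\zeta$ annihilates $Z$ and $e_5-P_1$.

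### 5.2. Accuracy of temporary estimates

Let

$$\eta=\max_{i,j}|d_{ij}|,\qquad A=A_0+\eta,\qquad \nu=\min\{\tfrac12,\|a\|+\|s\|\}.$$

Then

$$A\le2\nu+|w|+\eta,\qquad \nu\ge\varepsilon^4x_5,\qquad \|\Delta y\|=O(\varepsilon A). \tag{9}$$

The next lemma says that $\eta$ and $w$ are small *relative to* $\nu$, even when the actions pass close to the NE.

**Lemma 3.** *For each fixed $r\ge1$, the quantity $\limsup_k(\mathbb E|Y(k)|^r)^{1/r}$ is*

- *$O(\varepsilon^{0.9})$ for $Y=\eta/\nu$, and $O(\varepsilon^{0.4})$ for $Y=w/\nu$;*
- *$O(1)$ for $Y=\|\zeta\|$ and for $Y=A/\nu$;*
- *$O(\varepsilon^{-3})$ for $Y=A/x_5$.*

**Proof.** See Appendix B.

Choose $n_l\to\infty$ along which $n^{-1}\sum_{k<n}\mathbb Ez(k)$ tends to its lower limit. Let $\langle Y\rangle$ be a fixed Banach limit, in $l$, of $n_l^{-1}\sum_{k<n_l}\mathbb EY(k)$. This is a positive linear functional, so Hölder's inequality applies. By telescoping, $\langle\Delta Y\rangle=0$ if $\mathbb EY(k)$ is bounded, and $\langle\Delta Y\rangle\le0$ if it is bounded above.

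Call $f(y)$ *admissible* if it is $C^3$ for $y_5>0$ and its derivatives of order $m=1,2,3$ are $O(\nu^{-m})$. Define the $5\times5$ matrix of effective delays by $D_{ii}=0$ and

$$D_{ij}=h_{ij}-1/p_i\qquad(i\ne j).$$

By Lemma 1, $h_{ij}/2\le D_{ij}\le H$ and $\mathbb E\chi_i\chi_j\le H$.

**Lemma 4.** *For admissible $f$,*

$$\langle\Delta f\rangle=-\varepsilon\langle\nabla f^T\Phi\rangle+\varepsilon^2\langle\mathcal Lf\rangle+o(\varepsilon^2),$$

*where*

$$\mathcal Lf=-\nabla f^T(M\circ D)\Phi+\tfrac12\mathbb E_k\big[(\chi\circ\Phi)^T\nabla^2f\,(\chi\circ\Phi)\big].$$

**Proof.** By (9) and Lemma 3, $\nu$ stays above half its initial value on the segment $[y,y^+]$, except on an event of limiting probability $O(\varepsilon^r)$ for every $r$. On that event, $\nu\ge\varepsilon^4x_5/2$ on the segment. The remainders below are then bounded by powers of $\varepsilon^{-4}A/x_5$, so by Lemma 3 and Cauchy–Schwarz this event contributes $o(\varepsilon^2)$.

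Taylor's formula and (7) give

$$\begin{aligned}\mathbb E_k\Delta f={}&-\varepsilon\nabla f^T\Phi-\varepsilon\sum_{i\ne j}\partial_if\,M_{ij}\,\mathbb E_k[\chi_i\hat d_{ij}]+\tfrac{\varepsilon^2}2\mathbb E_k\big[(\chi\circ\Phi)^T\nabla^2f(\chi\circ\Phi)\big]\\&+O\Big(\varepsilon\frac{\eta^2+\lambda\eta}\nu+\varepsilon^2\frac{A\eta}{\nu^2}+\varepsilon^3\frac{A^3}{\nu^3}\Big).\end{aligned}$$

By Lemma 3, the last term has average $o(\varepsilon^2)$.

It remains to evaluate the sum. Fix $i\neq j$ and put $Y=\partial_if\,M_{ij}$. Then $Y=O(1/\nu)$ and $\Delta Y=O(\varepsilon A/\nu^2)$. From $\langle\Delta(Yd_j)\rangle=0$ we get

$$\langle Y\Delta d_j\rangle=-\langle\Delta Y\,d_j^+\rangle=o(\varepsilon).$$

By (3), $\mathbb E_k\Delta d_{lj}=-(\Lambda d_j)_l+\varepsilon\Phi_j+O(\varepsilon\eta)$ for $l\ne j$. Hence

$$(\Lambda\langle Yd_j\rangle)_l=\varepsilon\langle Y\Phi_j\rangle+o(\varepsilon)\qquad(l\ne j).$$

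The matrix $\Lambda$ with row and column $j$ removed is invertible. Lemma 1 therefore gives $\langle Yd_j\rangle=\varepsilon\langle Y\Phi_j\rangle h_j+o(\varepsilon)$.

Finally, $\hat d_{ij}-d_{ij}$ vanishes unless $i$ is active, so $\mathbb E_k[\chi_i\hat d_{ij}]=d_{ij}-(\Lambda d_j)_i/p_i$. Thus $\langle Y\chi_i\hat d_{ij}\rangle=\varepsilon D_{ij}\langle Y\Phi_j\rangle+o(\varepsilon)$. ■

### 5.3. Bias of the players' actions

**Proof of Theorem 2.** We apply Lemma 4 to four kinds of test function.

*Step 1: $\zeta$ concentrates on the disc $\mathbb D$.* Theorem 1 gives $\langle s_1^2\rangle=O(\varepsilon^2)$, and $s_2\le2\lambda^2$. So $\langle\|s\|^2\rangle=o(1)$.

Take $f=(1+\|\zeta\|^2)^{1/2}$, which is bounded on $\Omega$. By (8), $\nabla f^T\Phi\ge\zeta^TG(\zeta)/f-O(\lambda)$ and $|\mathcal Lf|\le KH(\|\zeta\|^2+\|s\|^2)$. Lemmas 3 and 4 give

$$\langle\zeta^TG(\zeta)/f\rangle\le K\varepsilon H\langle\|a\|^2\rangle+o(\varepsilon).$$

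By Lemma 2 and the moment bounds on $\zeta$, it follows that $\langle\operatorname{dist}(\zeta,\mathbb D)^r\rangle=o(1)$ for each $r$, and

$$\langle w^2\,1_{\{\|\zeta\|\le1\}}\rangle\le K\varepsilon H\langle\|a\|^2\rangle+o(\varepsilon). \tag{10}$$

Define

$$\Phi^0=(a_2-s_2)P_1-a_1e_4+s_1Z+s_2e_5,$$

$$M^0=P_1e_4^T-e_4P_1^T+\tfrac12P_3P_3^T-e_4e_5^T.$$

By (8), $\Phi-\Phi^0=O(\operatorname{dist}(\zeta,\mathbb D)+\lambda\|\zeta\|+\lambda A_0)$. If $\nu<1/2$, this distance equals $|w|$. Hence all averaged moments of $\|\Phi-\Phi^0\|/\nu$ tend to zero. Also,

$$M=M^0+(\sigma(a_2)-\tfrac12)P_3P_3^T+O(\operatorname{dist}(\zeta,\mathbb D)+\lambda). \tag{11}$$

So in $\langle\mathcal Lf\rangle$, for any admissible $f$, we may replace $\Phi$ by $\Phi^0$ and drop the remainder in (11), at a cost $o(1)$.

*Step 2: the phase of $a$ averages out.* Let $g(a,s)$ be $C^3$ away from the origin and bounded on bounded sets, with derivatives of order $m=1,2,3$ that are $O(\nu^{-m})$. Let $Q_t$ be the rotation by angle $t$, and set

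$$\bar g=\frac1{2\pi}\int_0^{2\pi}g(Q_ta,s)\,dt,\qquad f=\frac1{2\pi}\int_0^{2\pi}t\,g(Q_ta,s)\,dt.$$

Then $f$ is admissible and bounded on $\Omega$. Integration by parts gives $(-a_2,a_1)\nabla_af=g-\bar g$.

The map $y\mapsto(a,s)$ sends $\Phi^0$ to $(a_2,-a_1,\mu s_1,(\lambda+\mu)s_2)$. So $\nabla f^T\Phi^0=\bar g-g+O(\lambda)$. Lemma 4 gives $\langle\nabla f^T\Phi\rangle=O(\varepsilon)$, and therefore

$$\langle g\rangle=\langle\bar g\rangle+o(1). \tag{12}$$

*Step 3: the rotation persists.* The map $y\mapsto a$ sends $\chi\circ\Phi^0$ to $u=(\bar\chi a_2+\omega,\,-\chi_4a_1)$, where

$$\bar\chi=\tfrac14(\chi_1+\chi_2+2\chi_3),\qquad \omega=\tfrac14s_1(\chi_1+\chi_2-2\chi_3)+s_2(\chi_5-\bar\chi).$$

The quadratic form $s\mapsto\mathbb E_k\omega^2$ is positive definite. To see this, write $\omega=\sum_ic_i1_{\{i\text{ active}\}}$. If $\omega=0$ almost surely, then $c_i+c_j=0$ on every edge. Since $c_4=0$, connectivity forces all $c_i=0$, and so $s=0$.

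Fix $\kappa\in(0,1]$, depending only on the network, with $\mathbb E_k\omega^2\ge\kappa H\|s\|^2$. Let $V=\|a\|^2+\kappa\|s\|^2$. Take $f=\ell(V)$, where $\ell$ is a fixed smooth nondecreasing function that equals $\log V$ for $V\le1/8$ and is constant for $V\ge1/4$. Then $f$ is admissible and bounded above, so $\langle\Delta f\rangle\le0$.

We first bound the first-order term. If $\|\zeta\|\le1$, then by (8) and $0\le a_2\sigma'(a_2)\le Ka_2^4$,

$$\nabla f^T\Phi=\ell'(V)\,a_2\sigma'(a_2)\,w^2+O(\lambda A/\nu)\le Kw^2+O(\lambda A/\nu).$$

If $\|\zeta\|>1$ and $\nabla f\ne0$, then $|w|>1/2$. By Lemma 3 this event contributes $o(\varepsilon)$. Hence (10) gives

$$\langle\nabla f^T\Phi\rangle\le K\varepsilon H\langle\|a\|^2\rangle+o(\varepsilon). \tag{13}$$

In $\mathcal Lf$, derivatives taken through $s$ carry a factor $O(\lambda)$ and can be dropped. We compare what remains with

$$g=-\frac2V\big(a_1(P_1+e_5)+a_2e_4\big)^T(M^0\circ D)\Phi^0+\mathbb E_k\Big[\frac{\|u\|^2}V-\frac{2(a^Tu)^2}{V^2}\Big].$$

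On $\{V\le1/8\}$, the two differ only through the term $\sigma(a_2)-\frac12$ in (11). That term is at most $Ka_2^4$, and $\|\nabla_af\|\le2/\|a\|$, so the difference is at most $KH\|a\|^2$. On $\{V>1/8\}$, both expressions are at most $KH(\|a\|^2+\|s\|^2)$ in absolute value. Thus

$$\langle\mathcal Lf\rangle\ge\langle g\rangle-KH\langle\|a\|^2\rangle-o(1). \tag{14}$$

The function $g$ is smooth away from the origin and homogeneous of degree zero, so (12) applies. Put $t=\|a\|^2/V\in[0,1]$. Averaging over the phase of $a$ gives

$$\bar g=t\sum_{i\le3}(P_1)_i^2(D_{i4}+D_{4i})+\mathbb E_k\Big[\frac t2(\bar\chi^2+\chi_4^2)-\frac{t^2}4(\bar\chi-\chi_4)^2\Big]+(1-t)\frac{\mathbb E_k\omega^2}V.$$

The sum is at least $(h_{14}+h_{41}+h_{24}+h_{42})/8$, which is at least $H/8$ by the triangle inequality for hitting times. The middle term is nonnegative. The last term is at least $H(1-t)^2$. Hence

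$$\bar g\ge H\big(t/8+(1-t)^2\big)\ge H/10.$$

Combining this with (12)–(14) and Lemma 4,

$$0\ge\varepsilon^{-2}\langle\Delta f\rangle\ge H/10-KH\langle\|a\|^2\rangle-o(1).$$

Therefore

$$\langle\|a\|^2\rangle\ge c-o(1). \tag{15}$$

*Step 4: the rotation produces a bias.* Take $f=z$. By (5), $Z^T\Phi=\mu z$ exactly. Lemma 4 gives

$$\mu\langle z\rangle=-\varepsilon\langle Z^T(M\circ D)\Phi\rangle+o(\varepsilon).$$

Make the replacements of Step 1. Terms containing $s$ average to $o(1)$, and so do terms linear in $a$, by (12). The only other term is $a_2\sigma(a_2)\,Z^T\big((P_3P_3^T)\circ D\big)P_1$, and

$$Z^T\big((P_3P_3^T)\circ D\big)P_1=-\tfrac18(D_{12}+D_{21}).$$

Thus

$$\mu\langle z\rangle=\frac{\varepsilon(D_{12}+D_{21})}8\,\big\langle a_2\big(\sigma(a_2)-\tfrac12\big)\big\rangle+o(\varepsilon).$$

For $\|a\|\le1.1$ we have $a_2(\sigma(a_2)-\frac12)\ge(a_2)_+^5/4$, and the phase average of the right side is $c\|a\|^5$. The region $\|a\|>1.1$ contributes $o(1)$ by Step 1. Now use (12), (15), $\langle\|a\|^5\rangle\ge\langle\|a\|^2\rangle^{5/2}$ and $D_{12}+D_{21}\ge H/2$. Once $\varepsilon+\mu/\varepsilon$ is below a network-dependent threshold,

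$$\liminf_{n\to\infty}\frac1n\sum_{k<n}\mathbb Ez(k)=\langle z\rangle\ge c\,\varepsilon H/\mu. \tag{16}$$

*Step 5: rescaling.* Given $(\mu,\rho,C,\tau)$, build (5) with parameters $\mu_0=2K_0\mu/\rho$ and $\varepsilon=\tau\rho/K_0$. The map $x\mapsto(C/K_0)F(\rho x/C)$ on $(C/\rho)\Omega$ defines a game in $\mathcal G(\mu,\rho,C)$. Its iterates with step $\tau$ are $C/\rho$ times the normalized iterates.

Condition (4) gives $\varepsilon+\mu_0/\varepsilon\le K/K_G$. For large $K_G$, (16) therefore applies and gives a bias of at least $(C/\rho)\,c\,\varepsilon H/\mu_0$ along the unit vector $Z$. This is an absolute constant times $\tau\rho HC/\mu$. The bounds on $\mathcal E$ follow from Jensen's inequality and Theorem 1. ■

The rotation has radius of order $C/\rho$. The bias exceeds this radius by a factor of order $\tau\rho^2H/\mu$, which can be arbitrarily large.

## 6. Comparison with existing bounds

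**Corollary 1.** *Let $N\ge5$ and $K_G\mu/\rho^2\le\tau\le1/(K_G^3\mu)$. Under Assumptions 1–4, $\mathcal E$ equals $(C/\mu)\min\{1,\tau\rho\}$ up to factors that depend only on the network.*

**Proof.** The upper bound is Theorem 1. For the lower bound, apply Theorem 2 with Lipschitz constant $\min\{\rho,1/(K_G\tau)\}$, which satisfies (4). ■

Thus, however small $\tau$ is, a game with large enough $\rho$ has an error that is a fixed fraction of the trivial bound in (2).

Suppose instead that active players could evaluate $F_i$ at the true action profile. Then (2) gives

$$\mathbb E_k\|x^+-x^*\|^2\le(1-2\tau\mu)\|x-x^*\|^2+\tau C^2\max_i\alpha_i .$$

For $2\tau\mu\le1$, the limiting mean-square error is at most $C^2\max_i\alpha_i/(2\mu)$, whatever $\rho$ is. The loss of this uniformity in $\rho$ is therefore caused by partial information.

We now turn to the published constant. Salehisadaghiani and Pavel (2016a) assume $|F_i|\le C$ for each $i$, and use a Lipschitz constant $L$ for the dependence of each $F_i$ on $x_{-i}$. One may take $L=\rho$. For $\alpha_i=\alpha$, $p_i=p$ and $0<\alpha(\mu-\alpha)<1/(2p)$, their Theorem 4 states

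$$\limsup_k\mathbb E\|x(k)-x^*\|^2\le\frac{(2N+L^2K_\gamma)\,C^2\alpha}{\mu-\alpha},\qquad K_\gamma=\frac{8+(16\sqrt2+16)\sqrt\gamma}{(1-\gamma)(1-\sqrt\gamma)}. \tag{17}$$

We read $\gamma$ as the second largest eigenvalue of $\mathbb EW$, following Lemmas 5 and 6 of Salehisadaghiani and Pavel (2016b). The literal definition in the first paper gives $\gamma=1$ for $N\ge3$.

Multiplying the costs by $\sqrt{2\alpha/\mu}$ and dividing $\alpha$ by the same number leaves the iterates unchanged. For $\alpha\mu p<1$, this turns the right side of (17) into $4N\alpha C^2/\mu+4K_\gamma(\alpha LC/\mu)^2$, which is (1).

**Corollary 2.** *Consider uniform gossip on the complete graph with $N\ge5$, $\alpha_i=\alpha$, and $\tau=2\alpha/N$ satisfying (4). Replace the bound $\|F\|\le C$ by $|F_i|\le C$ for each $i$. Then the worst-case limiting mean-square error is $N^3(\alpha\rho C/\mu)^2$ up to absolute constants. Consequently, (17) fails for all sufficiently large $N$.*

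**Proof.** Here $\Lambda=(I-\mathbf 1\mathbf 1^T/N)/(N-1)$, and every pair has commute time $H=2N(N-1)$. So $\tau H=4\alpha(N-1)$. Theorem 1 with norm bound $\sqrt NC$ gives the upper bound.

For the lower bound, place $\lfloor N/5\rfloor$ copies of the example on disjoint sets of players. Each copy uses only estimates of its own players, so it evolves as in Theorem 2. The squared biases add.

Finally, take $\mu=2\alpha$, $\rho^2=NK_G$ and $\alpha$ small. Then (4) and the hypothesis of (17) hold. Since $1-\gamma=1/(N-1)$, the right side of (17) is $O(N^2\rho^2C^2)$, while the error is of order $N^3\rho^2C^2$. ■

## 7. Conclusions

For step sizes with equal products $p_i\alpha_i$, on every connected network with at least five players, we determined the worst-case steady-state error of the gossip algorithm up to absolute constants in the range (4). It is proportional to the step size, the Lipschitz constant and the largest commute time. In the worst case it is a bias, so averaging the iterates does not improve its order.

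The constant $K_G$ is not explicit. The step size at which the error first becomes positive is thus located only up to a network-dependent factor. Matching lower bounds for $N\le4$, and for unequal products $p_i\alpha_i$, are not treated here.

## Appendix A

**Proof of Theorem 1.** Put $\theta=\tau\rho H$. By (2), we may assume $\theta\le1/21$, which also holds in Part (ii). Write $\hat F_i=F_i(\hat x^i)$ and $F^*=F(x^*)$. Define

$$X=\|x-x^*\|^2,\qquad S=\sum_j\|d_j\|^2,\qquad U_j=d_j^T\Lambda d_j,\qquad U=\sum_jU_j,$$

$$Y=\sum_jp_j\mathbb E_k(\Delta x_j)^2,\qquad \delta^2=\sum_i\mathbb E_k\big[\chi_i(\hat F_i-F_i(x))^2\big].$$

Lemma 1 and $d_{jj}=0$ give $d_{ij}^2\le RU_j$, so $S\le HU$.

*Gradient error.* Split $\hat F_i-F_i(x)$ at the values $F_i(\tilde x^i)$ and $F_i(\tilde x^1)$. Since $\chi_i\le R$,

$$\sum_i\mathbb E_k\big[\chi_i(\hat F_i-F_i(\tilde x^i))^2\big]\le R\rho^2\sum_j\mathbb E_k\|(I-W)d_j\|^2=R\rho^2U.$$

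Applying Lemma 1 to the vector $(F_i(\tilde x^l))_{l=1}^N$ for each $i$,

$$\sum_i(F_i(\tilde x^i)-F_i(\tilde x^1))^2\le R\sum_{l<m}|\Lambda_{lm}|\,\|F(\tilde x^l)-F(\tilde x^m)\|^2\le R\rho^2U.$$

Also, $\|F(\tilde x^1)-F(x)\|^2\le\rho^2\sum_jd_{1j}^2\le R\rho^2U$. Hence $\delta^2\le9R\rho^2U$.

*Estimates.* We have $\mathbb E_k\|\hat d_j\|^2\le\|d_j\|^2-U_j$ and $|\mathbf 1^T\hat d_j|\le N\sqrt{RU_j}$. By (3),

$$\mathbb E_k\|d_j^+\|^2\le\|d_j\|^2-U_j+2N\sqrt{RU_j}\,\mathbb E_k|\Delta x_j|+N\mathbb E_k(\Delta x_j)^2.$$

Use $(\mathbb E_k|\Delta x_j|)^2\le p_j\mathbb E_k(\Delta x_j)^2$, Young's inequality and $Rp_j\ge1$ to get

$$\mathbb E_kS^+\le S-U/2+3N^2RY.$$

*Actions.* For active $i$, put $u_i=\Delta x_i+\alpha_i(\hat F_i-F_i^*)$. Otherwise put $u_i=0$. Since $x_i^*=T_{\Omega_i}[x_i^*-\alpha_iF_i^*]$, firm nonexpansiveness gives

$$(x_i^+-x_i^*)^2\le\big(x_i-x_i^*-\tau\chi_i(\hat F_i-F_i^*)\big)^2-u_i^2.$$

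Using $\chi_i\le R/2$,

$$\mathbb E_kX^+\le(1-2\tau\mu)X+2\tau\delta\sqrt X+\tau^2R\big(\delta^2+\|F(x)-F^*\|^2\big)-\mathbb E_k\|u\|^2.$$

Here $2\tau\delta\sqrt X\le\tau\mu X+\tau\delta^2/\mu$ and $\tau R\le1/\mu$. Let $\beta=144\tau\rho^2R/\mu$ and $\Psi=X+\beta S$. Then

$$\mathbb E_k\Psi^+\le\Psi-\tau\mu X-\tfrac38\beta U+3\beta N^2RY+\tau^2R\|F(x)-F^*\|^2-\mathbb E_k\|u\|^2. \tag{18}$$

Note that $3\beta N^2R=432\tau\rho^2H^2/\mu$ and $U/4\ge\tau\mu S/2$.

*Part (i).* We have $Y\le2\tau^2(C^2+\delta^2)$, so

$$3\beta N^2RY\le864\tau\theta^2C^2/\mu+54\theta^2\beta U,\qquad 54\theta^2\le1/8.$$

Moreover,

$$\tau^2R\|F(x)-F^*\|^2\le2\tau\theta C\sqrt X\le\tau\mu X/2+2\tau\theta^2C^2/\mu.$$

Thus $\mathbb E_k\Psi^+\le(1-\tau\mu/2)\Psi+866\tau\theta^2C^2/\mu$. It follows that $\limsup_k\mathbb EX\le1732\,\theta^2C^2/\mu^2$, and $1732<42^2$.

*Part (ii).* Now $3\beta N^2R\le1/2$. Use $Y\le4\tau^2(\rho^2X+\delta^2)+2\mathbb E_k\|u\|^2$. The last three terms of (18) then sum to at most

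$$108\theta^2\beta U+(2+R)\tau^2\rho^2X\le\beta U/8+\tau\mu X/2.$$

Hence $\mathbb E_k\Psi^+\le(1-\tau\mu/2)\Psi$. ■

## Appendix B

**Proof of Lemma 3.** A *block* consists of $\lceil1/\varepsilon\rceil$ consecutive iterations. Unprimed quantities refer to its start, and primed ones to its end.

The first map in (3) does not increase the maximum norm. So, by (6) and (9), the size $A(k)$ remains $O(A)$ throughout any block, and $x_5(k)\ge(1-O(\lambda))x_5$. Since $\Phi$ is bounded, $\|\zeta\|+\eta$ increases by at most $O(1)$.

*Step 1: good blocks.* List the edges of a spanning tree outward from $j$, and apply the first map in (3) along this list. After $t$ edges, the entries at the vertices already reached are at most $1-2^{-t}$ times the initial maximum norm, in absolute value. Concatenating these lists over $j$ and repeating gives a fixed finite edge sequence that halves the maximum norm of every column. This sequence also activates player 5.

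Call a block *good* if both of the following hold:

- Every window of $\lceil\varepsilon^{-0.01}\rceil$ iterations in it contains this sequence as consecutive edges.
- All partial sums of $\Delta\zeta-\mathbb E_k\Delta\zeta$ have norm at most $\varepsilon^{0.45}A$.

The martingale increments are $O(\varepsilon A)$. By independence and the Azuma–Hoeffding inequality, a block fails to be good with conditional probability $O(\varepsilon^r)$ for every $r$, uniformly in its initial state.

In a good block, each window halves $\eta$, up to an additive $O(\varepsilon^{0.99}A)$. So $\eta(k)\le\varepsilon^{0.9}A$ after the first $\varepsilon^{-0.05}$ iterations. By (7) and (8),

$$\mathbb E_k\Delta\zeta=-\varepsilon\tilde G(\zeta(k))+O\big(\varepsilon(\lambda A+\eta(k))\big).$$

Let $\zeta^\sharp=(a^\sharp,w^\sharp)$ be the image of $\zeta$ at time one under $\dot\zeta=-\tilde G(\zeta)$. Gronwall's inequality gives, on a good block,

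$$\eta'\le\varepsilon^{0.9}A,\qquad \|\zeta'-\zeta^\sharp\|+\|s'-s\|\le\varepsilon^{0.4}A. \tag{19}$$

By Lemma 2, the flow has three properties.

(a) Both $\|\zeta\|$ and $|w|$ are nonincreasing. While $\|\zeta\|\ge2$, the norm decreases at a rate of at least $c$, because $\zeta^TG(\zeta)/\|\zeta\|$ is nondecreasing along rays.

(b) If $\|\zeta\|\le5$, then $|w^\sharp|\le q|w|$, for an absolute constant $q<1$.

(c) If $w=o(1)$, then $\min\{\frac12,\|a^\sharp\|\}\ge(1-o(1))\min\{\frac12,\|a\|\}$. This holds because $\frac d{dt}\|a\|^2\ge-O(w^2+\lambda)\|a\|^2$ in the unit ball.

*Step 2: the bound on $\zeta$.* Let $\Gamma=\|\zeta\|+\eta$. By (a), (19) and $A\le1+\eta$, a good block gives $\Gamma'\le\max\{\Gamma-c,4\}$. So $Y=(e^\Gamma-e^4)_+$ satisfies $Y'\le e^{-c}Y$ on good blocks, and $Y'=O(1+Y)$ always.

Consequently $\limsup_k\mathbb EY(k)=O(\varepsilon^r)$ for every $r$. This bounds all moments of $\|\zeta\|$. It also gives $\limsup_k\Pr(\Gamma(k)>5)=O(\varepsilon^r)$.

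*Step 3: the bound on $A/x_5$.* Consider a good block with $A'>A/2$. Player 5 is active in its last window. At that iteration, $A_0\ge A/3$ and the estimate errors are at most $\varepsilon^{0.9}A$.

Since $A_0\le2(\varphi+x_5)$, player 5 then has $x_5+\varphi(\hat x^5)\ge A/8$. Its new action is at least $\varepsilon\lambda A/8\ge\varepsilon^3A/8$, and so $A'/x_5'=O(\varepsilon^{-3})$.

Thus $Y=A/x_5$ satisfies $Y'\le0.6Y+O(\varepsilon^{-3})$ on every good block, and $Y'=O(Y)$ always. Hence

$$(\mathbb E(Y')^r)^{1/r}\le(0.6+o(1))(\mathbb EY^r)^{1/r}+O(\varepsilon^{-3}).$$

These moments are finite at each time by (6). Iterating gives the claimed bound.

*Step 4: the relative bounds.* Let $n=\lceil\log^2\varepsilon\rceil$, and consider the $3n$ blocks that end at time $k$. By Steps 1–3, the following holds outside an event of limiting probability $O(\varepsilon^r)$ for every $r$: all these blocks are good, and $\Gamma\le5$ and $A\le\varepsilon^{-4}x_5$ at all their endpoints.

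Put $B=|w|+\eta$ and $q_1=(1+q)/2$. By (9), (19) and (b),

$$B'\le qB+O(\varepsilon^{0.4})(B+\nu). \tag{20}$$

So $B=O(\varepsilon^{0.4})$ at all block endpoints after the first $n$ blocks.

While $B>\nu$, (20) gives $B'\le q_1B$. This cannot continue through the next $n$ blocks. Indeed, at their start $B\le A\le\varepsilon^{-4}x_5$, whereas $\nu$ remains at least $\varepsilon^4x_5/2$ throughout them, and $q_1^n=o(\varepsilon^8)$.

Once $B\le\nu$, (19) and (c) give $\nu'\ge(1-o(1))\nu$. Then (20) gives

$$B'/\nu'\le q_1B/\nu+O(\varepsilon^{0.4})\le1.$$

After the last $n$ blocks, $B/\nu=O(\varepsilon^{0.4})$. The first inequality in (19) then gives $\eta/\nu=O(\varepsilon^{0.9})$.

On the exceptional event, use $B/\nu\le(1+\|\zeta\|)\varepsilon^{-4}A/x_5$. By Steps 2 and 3 and Hölder's inequality, this event contributes less than any power of $\varepsilon$ to each moment. The bound on $A/\nu$ follows from (9). ■
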